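\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{observation}{\textbf{Observation}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Tight Bound on the Profitable Delay of Blockchain Selfish Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how soon selfish mining can pay off when the attackers may use any mining and release strategy. We assume fixed block rewards and Bitcoin-style difficulty adjustment with truthful timestamps, and we measure expected profit in the limit of many blocks per period. For attackers of total Hashrate $\alpha<1/2$, we find the least fraction $\kappa$ of the orphaned blocks that must be their own. Under a constant global Hashrate, the minimum profitable delay is exactly $1+\kappa/\alpha$ periods if $\kappa<\alpha$, and is infinite otherwise. The lower bound holds for any number of pools, and it is met by one pool or by cooperating pools. With tie-breaking parameter $1/2$ and $1/4<\alpha\le1/3$, the delay is $1/\alpha$ weeks in Bitcoin. For $\kappa<\alpha$ we also find the exact delay under steady exponential growth of the global Hashrate, where an attack can be in profit before its first difficulty adjustment.
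\end{abstract}

\section{Introduction}

Bitcoin is meant to reward each miner in proportion to its Hashrate \cite{nakamoto}. Eyal and Sirer showed that a pool can raise its share of the longest chain by withholding blocks \cite{eyal}. The Hashrate needed for this has been bounded numerically with Markov decision processes \cite{ssz,lee}, and through theoretical conditions for honest mining \cite{kiayias,sakurai}. A larger share is not yet a larger income, however. At a fixed difficulty no strategy earns more per unit of time than honest mining \cite{gp1}. The attackers first lose blocks, and they are repaid only after the difficulty falls.

This wait is often seen as a safeguard. Bai et al.\ call it the \emph{profitable delay} \cite{bai,bai2}. For two selfish pools they report 51 difficulty periods (714 days) at 22\% each, and 5 periods at 33\% each. They also observe that attackers lose in the first period, and they raise the effect of a growing global Hashrate. Later work has examined other schedules. Negy, Rizun and Sirer showed that one period of attack followed by one of honest mining can be profitable \cite{negy}. The time-averaged or short-term revenue of this and related strategies is computed in \cite{gp2,sarenche,doger}. Finkbeiner, Shaw and Almashaqbeh study the break-even times of existing strategies and their composition in time, and find that the fastest strategy is often not the most lucrative \cite{fsa}. These works evaluate given families of attacks. The only lower bound over all strategies that we know of is one period, which follows from \cite{gp1}.

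In this paper we ask: \emph{What is the shortest profitable delay that any strategy can achieve?} We keep the setting of \cite{bai}, with fixed rewards, truthful timestamps and one difficulty for all branches. Profit means expected profit in the limit of many blocks per period. Our results are as follows.

\begin{itemize}
\item For attackers of total Hashrate $\alpha<1/2$, at least a fraction $\kappa$ of all orphaned blocks are their own, in expectation. We characterize the best $\kappa$ by a scalar equation involving a stopping problem, and give it in closed form on a range of parameters. The attackers may keep any number of forks (Theorem~\ref{th:orphan}).

\item Under a constant global Hashrate, the minimum delay is $1+\kappa/\alpha$ periods if $\kappa<\alpha$, and is infinite otherwise (Theorem~\ref{th:delay}). The lower bound covers any number of pools. The matching attack needs one pool, or pools that share their hidden blocks.

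\item The pools of \cite{bai} need not share blocks to be much faster. If they stop attacking at a suitable common date, a delay of $k$ periods becomes at most $2-1/k$ (Corollary~\ref{co:burst}). Thus 714 days become less than 28.

\item If $\kappa<\alpha$ and the global Hashrate grows at a steady exponential rate with fixed shares, we again obtain the exact delay. With fast enough growth, the attackers are ahead before their first difficulty adjustment (Theorem~\ref{th:growth}). Such early profit was known for volatile rewards \cite{volatile}, while ours are fixed.
\end{itemize}

\section{System Model}

This section specifies the miners, the strategies open to them and the resolution of ties.

\subsection{System Description}

There are selfish pools with Hashrates $\alpha_1,\dots,\alpha_m$, of total $\alpha$, and an honest pool, Henry, with Hashrate $\alpha_h=1-\alpha$. Each new block belongs to a pool with probability equal to its Hashrate, independently of the past and of its arrival time. Unless stated otherwise, $0<\alpha<1/2$. We put $\rho=\alpha/\alpha_h$. Published blocks reach everyone at once, and each block of the main chain earns one coin.

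The \emph{public height} $h(t)$ is the greatest height of a published block. Period $k$ ends at the time $\tau_k$ when $h$ reaches $kL$, and it lasts $T_k=\tau_k-\tau_{k-1}$, with $\tau_0=0$. The unit of time is the target length of a period. In Bitcoin, $L=2016$ and the unit is 14 days.

At $\tau_k$ the difficulty of all branches is divided by $T_k$. Blocks therefore arrive with intensity $L\lambda(t)S(t)$, where $S$ is the global Hashrate and
\begin{equation}
\lambda(t)=T_1T_2\cdots T_k\qquad(\tau_k\le t<\tau_{k+1}).
\end{equation}
Here $\lambda=1$ in the first period, and $\lambda(t)\le e^t$ always. As in \cite{bai}, we ignore timestamp manipulation and Bitcoin's cap on a single adjustment. We take $S\equiv1$ except in Section~\ref{se:growth}, and write
\[
G(t)=\int_0^tS(s)\,ds,\qquad \Lambda(t)=\int_0^t\lambda(s)S(s)\,ds .
\]

\subsection{Selfish Mining Mode}

At time 0 there is a single block, which we count as Henry's. A \emph{strategy} tells each selfish pool which existing block to mine on and when to publish. It may use the whole past, the clock and private randomness. A block is published only after its parent, and a batch is treated as a sequence of single publications. Pools that are unaware of each other are a special case. So is switching off, which amounts to mining blocks that are never used.

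\subsection{Release Procedure and Tie-breaking}

The first block published at the current public height is the \emph{incumbent}, and its chain is the \emph{main chain}. Other published blocks of that height are \emph{challengers}. A challenger is \emph{early} if it was mined before the incumbent was published, and \emph{late} otherwise.

Henry extends the incumbent or a challenger, and publishes immediately. Given the past, his block extends any given early challenger with probability at most $\gamma$, and any given late challenger with probability at most $\gamma'$. Equality holds when there is only one challenger. We assume $0\le\gamma'\le\gamma\le1$.

The usual model \cite{eyal} has $\gamma'=0$. Uniform tie-breaking has $\gamma=\gamma'=1/2$. The two-way and three-way ties evaluated in \cite{bai} are covered by $\gamma=1/2$, $\gamma'=0$.

Let $N(t)$ count all blocks mined by time $t$, let $N_A(t)$ count the attackers' blocks, and let $A(t)$ count their blocks in the main chain. Let $M(t)$ be the greatest height of any mined block. Then $N-M$ is nonnegative and nondecreasing, and
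\begin{equation}\label{eq:comp}
\E N_A(t)=\alpha\,\E N(t)=\alpha L\,\E\Lambda(t).
\end{equation}

\section{State Machine Analysis}

Every orphan lowers the next difficulty by the same amount, but the attackers pay only for their own. We first find the lowest price of an orphan, and then convert this price into a delay.

\subsection{Steady-state Analysis}

\noindent\textbf{The catch-up game.}
Suppose that a fork holds $a$ attacker blocks and trails the public chain by $d$. The attackers may give up, or go on and pay $c$ for each block they mine while behind. If the fork draws level and wins the tie, they collect the current value of $a$. A late tie is lost with probability $z=\alpha_h(1-\gamma')$. The Bellman operator of this game is
\begin{align}
\Psi F(a,0)&=(1-z)a+zF(a,1),\label{eq:b0}\\
\Psi F(a,d)&=\big[\alpha(F(a+1,d-1)-c)\nonumber\\
&\qquad+\alpha_hF(a,d+1)\big]^+\quad(d\ge1).\label{eq:b1}
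\end{align}
Related stopping problems appear in \cite{kiayias,lee}. Put
\begin{equation}
\kappa_0=(1-\gamma)(1-2\alpha).
\end{equation}
For $x\in[0,\kappa_0]$ take $c=1-x$. The iterate $\Psi^n0$ is the value of the game limited to $n$ blocks, and it increases with $n$. Denote its limit by $R$, and put $r(x)=R(1,1)$.

\begin{lemma}\label{le:R}
We have $\Psi R=R$, and for all integers $a,d\ge0$,
\begin{enumerate}
\item[(a)] $0\le R(a,d)\le c\rho^da$;
\item[(b)] $0\le R(a+1,d)-R(a,d)\le c\rho^d$;
\item[(c)] $R(a,d+1)\le R(a,d)$.
\end{enumerate}
Moreover, exactly one $\kappa\in[0,\kappa_0]$ satisfies
\begin{equation}\label{eq:kappa}
\kappa=(1-\gamma)(1-2\alpha)\big(1-r(\kappa)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\alpha\rho^{d-1}+\alpha_h\rho^{d+1}=\rho^d$ and
\[
1-z+zc\rho\le1-(1-\gamma')(1-2\alpha)\le1-\kappa_0\le c.
\]
By these two relations $\Psi$ preserves (a) and (b). Hence $R$ is finite, satisfies both, and is a fixed point.

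By (b) and \eqref{eq:b1}, $R(a,d)\le\alpha R(a,d-1)+\alpha_hR(a,d+1)$ for $d\ge1$. So the differences $\delta_d=R(a,d)-R(a,d-1)$ obey $\delta_{d+1}\ge\rho\delta_d$. If one were positive, all later ones would be, and $R(a,d)$ could not tend to 0 as (a) requires. This proves (c).

Each iterate is continuous, convex and nondecreasing in $x$. Thus $r$ is convex, nondecreasing and lower semicontinuous on a closed interval, and hence continuous. The function $x-\kappa_0(1-r(x))$ is strictly increasing, nonpositive at 0 and nonnegative at $\kappa_0$. It therefore has exactly one zero.
\end{IEEEproof}

From now on $\kappa$ is the solution of \eqref{eq:kappa}, $c=1-\kappa$ and $r=r(\kappa)$. For many parameters the catch-up game is not worth playing, and $\kappa$ is explicit.

\begin{lemma}\label{le:closed}
Let $\gamma'=0$ and $\eta=[\rho-\gamma(1-2\alpha)/\alpha]^+$. Then
\[
(1-\rho^2\eta)\,\kappa_0\le\kappa\le\kappa_0 .
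\]
In particular $\kappa=\kappa_0$ if $\alpha^2\le\gamma(1-\alpha)(1-2\alpha)$. For $\gamma=1/2$ this condition is $\alpha\le1/3$.
\end{lemma}

\begin{IEEEproof}
We have $\eta<1$ and $\rho+\alpha(1-\eta)\le1-\kappa_0\le c$. For $a\ge1$ define
\[
F(a,d)=\rho^{d+1}(a-1+\eta)+\alpha(1-\eta)\mathbf 1_{d=0}\ \ge0 .
\]
Then $\Psi F(a,0)=F(a,0)$. For $d\ge1$, the bracket in \eqref{eq:b1} equals
\[
F(a,d)+\alpha\big(\rho^d+\alpha(1-\eta)\mathbf 1_{d=1}-c\big)\le F(a,d).
\]
So $\Psi F\le F$ on $a\ge1$, and $r\le F(1,1)=\rho^2\eta$.
\end{IEEEproof}

\noindent\textbf{The lower bound.}
We next show that no strategy buys orphans for less than $\kappa$ each. The proof groups attacker blocks by their nearest honest ancestor, as Dembo et al.\ do \cite{dembo}, and gives each group its own potential. Potential arguments for mining games were used in \cite{kiayias}. Judging an attack by the fraction of contested heights that it wins is an idea from \cite{bw}.

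\begin{theorem}\label{th:orphan}
For every strategy and every $t$,
\begin{equation}\label{eq:orphan}
\E[N_A(t)-A(t)]\ \ge\ \kappa\,\E[N(t)-h(t)].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $v$ be a block of Henry, of height $h_v$. \emph{Fork $v$} is the set of attacker blocks whose nearest honest ancestor is $v$. It need not be a path. Let $n_v$ be its size. Let $b_v$ be the largest $j$ such that a block of the fork at height $h_v+j$ has been an incumbent or the parent of an honest block, with $b_v=0$ if there is none. Every maximal run of attacker blocks in the main chain ends in such a block, so $A\le\sum_vb_v$.

The state of fork $v$ is
\[
a=n_v-b_v,\qquad \ell=h_v+n_v-h,
\]
and $a\ge\max(\ell,0)$. Call the fork \emph{ahead} if $\ell\ge1$, or if $\ell=0$, $a\ge1$ and it has gained no block since $h$ last increased.

A fork with $\ell<0$ has no block of height $h$. A fork with $\ell=0$ has at most one, and that block is its newest. If also $a\ge1$, that block is not the incumbent. Henry then extends it with probability at most $\gamma$ if the fork is ahead, and at most $\gamma'$ if not.

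Put $u=\alpha_h(1-\gamma)(1-r)$. By \eqref{eq:kappa} and Lemma~\ref{le:R}(b),
\begin{equation}\label{eq:u}
u(1-\rho)=\kappa,\qquad R(a,1)\le a-(1-r)\le a-u
\end{equation}
for $a\ge1$. Define
\[
V_v=\begin{cases}
b_v+a-u+\rho u\ell&\text{if fork $v$ is ahead,}\\
b_v+R(a,-\ell)&\text{otherwise,}
\end{cases}
\]
\[
\Phi=\sum\nolimits_vV_v-N_A+\kappa(N-h).
\]
Since $V_v\ge b_v$ and $\Phi(0)=0$, it suffices to show that $\Phi$ does not increase in expectation.

\emph{Publications.} Only a publication that raises $h$ changes $\Phi$. Consider first a fork that does not contain the new incumbent. Its $\ell$ falls by one, and its $a$ and $b_v$ stay fixed. Then $V_v$ does not rise. This is immediate for $\ell\ge1$, follows from \eqref{eq:u} for a fork that is ahead with $\ell=0$, and follows from Lemma~\ref{le:R}(c) otherwise.

The fork of the new incumbent had $\ell\ge1$. If $\ell\ge2$, its $V_v$ falls by $\rho u$. If $\ell=1$, it moves from $n_v-\kappa$ to $n_v$. The term $-\kappa h$ falls by $\kappa$, so $\Phi$ does not rise in either case.

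\emph{New blocks.} An attacker block in fork $v$ changes $\Phi$ by $I_v$, defined as the change of $V_v$ minus $c$. A block of Henry leaves $N_A$ and $N-h$ fixed and opens a fork of value 0. Let $D_v$ be the expected change of $V_v$ given such a block. We claim that
\begin{equation}\label{eq:drift}
D_v\le0,\qquad \alpha I_v+\alpha_hD_v\le0 .
\end{equation}
There are four cases.
\begin{itemize}
\item \emph{($\ell\ge1$)} Here $I_v=1+\rho u-c=u$. The fork stays ahead after Henry's block, because $a$ either stays fixed or becomes the old $\ell$. So $D_v=-\rho u$, and $\alpha u-\alpha_h\rho u=0$.

\item \emph{($\ell=0$, ahead)} Again $I_v=u$. After Henry's block, $V_v$ is $b_v+a$ if he extends the fork, and $b_v+R(a,1)$ if not, in terms of the old $a$ and $b_v$. By \eqref{eq:u},
\[
D_v\le u-(1-\gamma)(1-r)=-\rho u .
\]

\item \emph{($\ell=0$, not ahead)} Here $I_v=a-R(a,0)\ge0$ and
\[
D_v\le\gamma'a+(1-\gamma')R(a,1)-R(a,0).
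\]
If $a=0$, both sides vanish. Now \eqref{eq:b0} gives the second inequality in \eqref{eq:drift}, and the first follows from it.

\item \emph{($\ell=-d<0$)} Here $I_v=R(a+1,d-1)-R(a,d)-c$ and $D_v=R(a,d+1)-R(a,d)$. Apply Lemma~\ref{le:R}(c) and \eqref{eq:b1}.
\end{itemize}

Suppose that the attackers put a fraction $x_v$ of their power on fork $v$. Given the past and the arrival time, the next block changes $\Phi$ on average by
\[
\sum\nolimits_v(x_v\alpha I_v+\alpha_hD_v)\le\sum\nolimits_vx_v(\alpha I_v+\alpha_hD_v)\le0 .
\]
Hence $\E\Phi(\min(t,t_n))\le0$, where $t_n$ is the time of the $n$th block. These variables are at least $-N(t)$, which is integrable. Fatou's lemma gives $\E\Phi(t)\le0$.
\end{IEEEproof}

\noindent\textbf{A matching attack.}
Call a strategy \emph{regenerative} if it ignores the clock and consists of independent, identically distributed rounds with a finite mean number of blocks. Each round ends with all miners on one chain, and the blocks outside that chain are abandoned. The finite state machines of \cite{bai} describe strategies of this kind.

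Let a round produce $Q$ valid blocks and $O$ orphans, of which $O_i$ belong to pool $i$. When $\E O>0$, define the \emph{waste rate} $\omega=\E O/\E Q$ and the \emph{orphan shares} $\kappa_i=\E O_i/\E O$ for $1\le i\le m$.

\begin{lemma}\label{le:attack}
For every $\varepsilon>0$, cooperating pools have a regenerative strategy with $\omega>3\alpha/4$ and $\kappa_i/\alpha_i\le(\kappa+\varepsilon)/\alpha$ for all $i$.
\end{lemma}

\begin{IEEEproof}
The pools act as one. They follow the strategy of \cite{eyal} with a trail-stubborn ending \cite{nayak}. If Henry finds the first block, the round ends. Otherwise the attackers withhold that block.
\begin{itemize}
\item If they also find the second block, they mine privately until their lead returns to one, and then publish everything. This orphans $\alpha_h/(1-2\alpha)$ of Henry's blocks on average, and none of theirs.
\item If Henry finds the second block, they publish and mine on their own block. This creates one orphan. With probability $\alpha_h(1-\gamma)$ they lose the tie. They then play the optimal $n$-block catch-up game from $(1,1)$, publishing each block at once. A tie that is open at the end is played out, which can only raise the payoff.
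\end{itemize}
Let $O_A=\sum_iO_i$, and let $U$ be the number of blocks that the attackers mine while behind. After a lost tie, $O=1+U$. Also $O_A=0$ if the fork wins, and $O_A=1+U$ otherwise. So $\kappa O-O_A$ is $\kappa-1$ plus the payoff of the game. With $r_n=\Psi^n0(1,1)$, we obtain
\begin{align*}
\E[\kappa O-O_A]&\ge\alpha\alpha_h^2\Big[\frac{\kappa}{1-2\alpha}-(1-\gamma)(1-r_n)\Big]\\
&=-\alpha\alpha_h^2(1-\gamma)(r-r_n).
\end{align*}
The right side tends to 0, while $\E O\ge\alpha\alpha_h$. Hence $\E O_A\le(\kappa+\varepsilon)\E O$ for large $n$. The strategy ignores which pool mined an attacker block, so $\E O_i=(\alpha_i/\alpha)\E O_A$.

Without the catch-up phase, a round has on average $\alpha\alpha_h^2/(1-2\alpha)$ orphans and $1+\alpha+\alpha^3/(1-2\alpha)$ valid blocks. Their ratio is
\begin{equation}\label{eq:omega}
\omega_0=\frac{\alpha(1-\alpha)^2}{1-\alpha-2\alpha^2+\alpha^3}>\frac{3\alpha}4 ,
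\end{equation}
because $1-5\alpha+10\alpha^2-3\alpha^3\ge1-5\alpha+8.5\alpha^2>0$. Suppose that all miners together find $B$ blocks per round, on average, while the attackers are behind. This adds $\alpha B$ orphans. It adds $\alpha_hB$ to the height, plus one for each late tie, and there are at most $\alpha B$ of those. The added orphans are thus at least $\alpha$ times the added height, so $\omega>3\alpha/4$.
\end{IEEEproof}

\subsection{Transient State Analysis}

Let $LH(t)$ be the height that an all-honest network reaches by time $t$ when blocks arrive at exactly their mean rate. For $S\equiv1$ we have $H(t)=t$, which is the benchmark of \cite{bai}. The attackers' \emph{profit}, in units of $L$ coins, is
\[
\Pi_L(t)=\E A(t)/L-\alpha H(t).
\]
The profit of a single pool is defined in the same way. The \emph{best profit} and the \emph{minimum profitable delay} are
\[
\Pi^*(t)=\limsup_{L\to\infty}\,\sup\Pi_L(t),\quad T^*=\inf\{t:\Pi^*(t)>0\},
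\]
where the supremum is over all strategies. Before $T^*$, the pools cannot all have a positive limiting profit.

\noindent\textbf{Bursts.}
Fix a regenerative strategy and $0<w<\omega$. The \emph{burst of size $w$} runs the strategy until the date $s$ with $G(s)=w+w/\omega$. Then every pool drops its hidden blocks and mines honestly.

By the law of large numbers for rounds, the burst creates $wL+o(L)$ orphans, of which $\kappa_iwL+o(L)$ belong to pool $i$. It ends at height $wL/\omega+o(L)$, inside the first period. In the limit, that period ends at the time $x$ with $G(x)=1+w$, and the second ends when $G=G(x)+1/x$. From $s$ until then, the revenue of pool $i$, divided by $L$, tends to
\begin{equation}\label{eq:burstG}
\alpha_i\big[G(\min(t,x))+x\,(G(t)-G(x))^+\big]-\kappa_iw .
\end{equation}
The convergence also holds in mean, because $N(t)$ is dominated by a Poisson variable of mean $O(L)$.

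For $S\equiv1$, the factor $\lambda$ returns to 1 after the second period. The limiting profit of pool $i$ at any $t\ge1+w$ is then
\begin{equation}\label{eq:burst}
w\Big(\alpha_i\min\Big\{t-1-w,\ \frac1{1+w}\Big\}-\kappa_i\Big).
\end{equation}

\begin{corollary}\label{co:burst}
Let $S\equiv1$ and allow any $\alpha<1$. Suppose that a regenerative strategy, run without interruption, gives every selfish pool a positive limiting profit at the end of period $k$. Then a small enough burst of it gives every selfish pool a positive limiting profit at all times $t\ge2-1/k$.
\end{corollary}

\begin{IEEEproof}
Without interruption, the first period lasts $1+\omega$ and each later one lasts 1. Pool $i$ earns $\alpha_i(1+\omega)-\kappa_i\omega$ per period. Its profit after $k$ periods is $\omega(k(\alpha_i-\kappa_i)-\alpha_i)$, so $\kappa_i/\alpha_i<1-1/k$. Now take $w$ small in \eqref{eq:burst}.
\end{IEEEproof}

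For the lower bounds we need to know that hidden blocks cannot carry much work across an adjustment.

\begin{lemma}\label{le:conc}
Under every strategy, $\E[M(\tau_1)-L]\le(1-2\alpha)^{-3}$. Also, for fixed $t$, with probability $1-o(1)$ uniformly over strategies,
\begin{equation}\label{eq:good}
|N(s)-L\Lambda(s)|\le L^{2/3},\quad M(s)-h(s)\le L^{2/3}
\end{equation}
throughout $[0,t]$.
\end{lemma}

\begin{IEEEproof}
Suppose that $M(\tau_1)\ge L+j$ with $j\ge1$. The nearest honest ancestor of a highest block has height $L-k$ for some $1\le k\le L$. It appeared when $h$ first reached $L-k$. Each block of Henry raises $h$, so after that stopping time the attackers found at least $k+j$ blocks before Henry found $k$.

The number $Y$ of attacker blocks before Henry's $k$th satisfies $\E(2\alpha)^{-Y}=(2\alpha_h)^k$. Hence the event has probability at most $(4\alpha\alpha_h)^k(2\alpha)^j$. Summing over $j,k\ge1$, and using $1-4\alpha\alpha_h=(1-2\alpha)^2$, gives the first claim.

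The martingale $N-L\Lambda$ has variance $O(L)$, so Doob's inequality gives the first part of \eqref{eq:good}. The lead $M-h$ rises by at most one at an attacker block. It falls by one at a block of Henry unless it is zero, and publications never raise it. So it is dominated by a reflected random walk with negative drift. Over $O(L)$ steps, the maximum of that walk is $O(\log L)$ with probability $1-o(1)$.
\end{IEEEproof}

Since $N-M$ is nondecreasing, \eqref{eq:good} implies that
\begin{equation}\label{eq:speed}
\frac{h(s')-h(s)}L\le\Lambda(s')-\Lambda(s)+o(1)\quad(s\le s'\le t).
\end{equation}
By the Poisson domination above, the event that \eqref{eq:good} fails contributes $o(L)$ to every expected block count.

\begin{theorem}\label{th:delay}
Let $S\equiv1$ and $0<\alpha<1/2$.
\begin{enumerate}
\item[(a)] For every $L$, every strategy and every $t\le2$,
\[
\Pi_L(t)\le\frac\alpha4\Big(\Big[t-1-\frac\kappa\alpha\Big]^+\Big)^2+\frac1{(1-2\alpha)^2L}.
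\]
\item[(b)] If $\kappa<\alpha$, then
\[
T^*=1+\kappa/\alpha .
\]
For each $t>T^*$, cooperating pools have a strategy that gives each of them a positive limiting profit at all times from $t$ on. Moreover, $\Pi^*(t)=\alpha(t-T^*)^2/4$ for $T^*\le t\le\min\{2,\,T^*+3\alpha/2\}$.
\item[(c)] If $\kappa\ge\alpha$, then $T^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Up to time 1 we have $\lambda\le1$, so $\Pi_L(t)\le0$ for $t\le1$ by \eqref{eq:comp}. Let $1\le t\le2$, $\sigma=\min(\tau_1,t)$ and $w=\sigma-1$. We claim that on every sample path
\begin{equation}\label{eq:path}
\Lambda(t)\le t+(t-1)w-(w^+)^2 .
\end{equation}
The lengths of the completed periods sum to at most 2, so any product of two or more of them is at most 1. If $w\ge0$, it follows that $\lambda\le\sigma$ on $(\sigma,t]$. Hence
\[
\Lambda(t)\le\sigma+\sigma(t-\sigma)=t+(t-1)w-w^2 .
\]
If $w<0$, then $\lambda\le\sigma$ on $(\sigma,t]$ except possibly in the third period, where $\lambda=\sigma T_2$. That period adds at most $(T_2-1)^+(t-\sigma-T_2)^+$ to the last bound. When both factors are positive, their sum is at most $-w$, so their product is at most $w^2/4$. This proves \eqref{eq:path}.

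Let $y=\E w$ and $C=(1-2\alpha)^{-3}$. Optional stopping gives $\E N(\sigma)=L(1+y)$. By Lemma~\ref{le:conc},
\[
\E[N(t)-h(t)]\ge\E[N(\sigma)-M(\sigma)]\ge(Ly-C)^+ .
\]
Combining this with \eqref{eq:comp}, \eqref{eq:orphan}, \eqref{eq:path} and Jensen's inequality,
\[
\Pi_L(t)\le\alpha(t-1)y-\alpha(y^+)^2-\kappa(y-C/L)^+ .
\]
For $y\le0$ this is nonpositive. For $y>0$ it is at most $\alpha y(t-1-\kappa/\alpha-y)+\kappa C/L$. Maximize over $y$, and use $\kappa\le1-2\alpha$.

(b) Part (a) gives $T^*\ge1+\kappa/\alpha$ and the upper bound on $\Pi^*$. Conversely, let $t>1+\kappa/\alpha$ and take a burst of the strategy of Lemma~\ref{le:attack}. For small $\varepsilon$ and $w$, the profit \eqref{eq:burst} is positive for every pool from time $t$ on.

For $T^*<t\le\min\{2,T^*+3\alpha/2\}$, choose $w=(t-T^*)/2$. Then $w<\omega$ and $0\le t-1-w\le1/(1+w)$. The sum of \eqref{eq:burst} over the pools is at least $\alpha w^2-\varepsilon w$, and we let $\varepsilon\to0$. At $t=T^*$, honest mining attains the value 0.

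(c) By \eqref{eq:comp} and \eqref{eq:orphan}, $\E A(t)\le\alpha\E h(t)$. So it suffices to show that $h(t)/L\le t+o(1)$ on the event \eqref{eq:good}. Write $h(t)/L=k+\varphi$ with $k$ an integer and $0\le\varphi<1$, and put $\lambda=\lambda(t)$.

If $k\ge1$, the increase of $\Lambda$ over period $k$ equals $\lambda$, so $\lambda\ge1-o(1)$ by \eqref{eq:speed}. If $k=0$, then $\lambda=1$. Also $\varphi\le\lambda(t-\tau_k)+o(1)$ by \eqref{eq:speed}, and
\[
\tau_k-k=\sum\nolimits_{i\le k}(T_i-1)\ge\ln\lambda\ge1-1/\lambda .
\]
Therefore $t-k-\varphi\ge(1-\varphi)(1-1/\lambda)-o(1)\ge-o(1)$.
\end{IEEEproof}

\subsection{Transient State Analysis with Growing Hashrate}\label{se:growth}

Now let the global Hashrate grow while the shares $\alpha_i$ stay fixed. For $0<\mu<1$, take
\begin{equation}\label{eq:growth}
S(t)=S(0)e^{gt},\qquad g=\frac{\ln(1/\mu)}\mu,\qquad G(\mu)=1 .
\end{equation}
This is the steady state of an honest network in which every period lasts $\mu$ and the Hashrate grows by the factor $1/\mu$ per period. The benchmark is $H(t)=G(t)$ on $[0,\mu]$, and $H(t)=1+\mu(G(t)-1)$ on $[\mu,2\mu]$.

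\begin{theorem}\label{th:growth}
Assume \eqref{eq:growth} and $\kappa<\alpha<1/2$. Then
\begin{equation}\label{eq:Tg}
T^*=\mu+\frac1g\ln\Big(1+g\Big[\mu-1+\frac\kappa\alpha\Big]^+\Big).
\end{equation}
If $\mu<1-\kappa/\alpha$, cooperating pools can have a positive limiting profit strictly before their first period ends.
\end{theorem}

\begin{IEEEproof}
Denote the right side of \eqref{eq:Tg} by $\hat T$, and put $p=S(\mu)=g/(1-\mu)$. Then $p\mu^2\le1$, because $\ln(1/\mu)\le1/\mu-1$. Since $G$ is convex, every $x>0$ satisfies
\begin{align}
G(x)+1/x&\ge1+p(x-\mu)+1/x\nonumber\\
&\ge1+2\sqrt p-p\mu\ \ge\ 1+p\mu .\label{eq:second}
\end{align}
On the other hand, $G(\hat T)=1+p[\mu-1+\kappa/\alpha]^+<1+p\mu$. So it suffices to consider times $t$ with $G(t)<1+p\mu$. Taking $x=\mu$ in \eqref{eq:second} shows that $t<2\mu$.

Work on the event \eqref{eq:good} and put $\sigma=\min(\tau_1,t)$. By \eqref{eq:speed}, $\sigma\ge\min(\mu,t)-o(1)$. A second adjustment by time $t$ would require $\tau_1(G(t)-G(\tau_1))\ge1-o(1)$, which \eqref{eq:second} excludes for large $L$. Hence
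\[
\Lambda(t)=G(\sigma)+\sigma(G(t)-G(\sigma)).
\]
For $t\le\mu$ this is $H(t)+o(1)$, so $\Pi^*(t)\le0$.

Let $t>\mu$. We have
\[
N(t)-h(t)\ge N(\sigma)-M(\sigma)\ge L(G(\sigma)-1-o(1)).
\]
Theorem~\ref{th:orphan} now gives $\Pi^*(t)\le\max_{\mu\le x\le t}f(x)$, where
\begin{align*}
f(x)={}&\alpha\big[G(x)+x(G(t)-G(x))-H(t)\big]\\
&-\kappa(G(x)-1).
\end{align*}
Here $f(\mu)=0$ and
\[
\frac{f'(x)}{\alpha S(x)}=1-x-\frac\kappa\alpha+\frac{e^{g(t-x)}-1}g .
\]
The right side decreases in $x$, and at $x=\mu$ it is positive exactly when $t>\hat T$. So $\Pi^*(t)\le0$ for $t\le\hat T$.

For $t>\hat T$, we have $f(x)>0$ when $x$ is slightly above $\mu$. Take a burst of size $w=G(x)-1$ of the strategy of Lemma~\ref{le:attack}. By \eqref{eq:second} its second period is still open at time $t$. By \eqref{eq:burstG} its limiting profit is at least $f(x)-\varepsilon w$, which is positive for small $\varepsilon$. This proves \eqref{eq:Tg}.

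Finally, consider the same burst at a time $t$ just below $x$, the end of its first period. By \eqref{eq:burstG} its limiting profit is at least
\[
\alpha(1-\mu)(G(t)-1)-(\kappa+\varepsilon)(G(x)-1).
\]
If $\mu<1-\kappa/\alpha$, this is positive for small $\varepsilon$ and $t$ close to $x$.
\end{IEEEproof}

\section{Numerical Results}

We now evaluate the formulas with Bitcoin's 14-day period. No simulation is involved. Unless stated otherwise, $\gamma=1/2$, $\gamma'=0$ and $S\equiv1$.

\begin{observation}
\textit{No strategy is profitable for $\alpha\le1/4$. For $1/4<\alpha\le1/3$ the minimum delay is exactly $1/\alpha$ weeks, and for $1/3<\alpha<1/2$ it is at most $1/\alpha$ weeks.}
\end{observation}

This follows from Lemma~\ref{le:closed} and Theorem~\ref{th:delay}, since $1+\kappa_0/\alpha=1/(2\alpha)$. Table~\ref{ta:delay} compares $T^*$ with two known schedules for the strategy of \cite{eyal}, whose orphan share is $\kappa_0$. Run without interruption, it breaks even at time $\omega_0+\alpha/(\alpha-\kappa_0)$. Run for one full period and followed by honest mining, it breaks even at $1+\omega_0+\kappa_0/\alpha$, provided that $\kappa_0(1+\omega_0)<\alpha$.

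\begin{table}[ht]
\centering
\caption{Profitable delay in days}
\label{ta:delay}
\begin{tabular}{c|c|c|c}
\hline
$\alpha$ & Uninterrupted & One full period & Minimum $T^*$\\
\hline
0.26 & 185.2 & never & 26.9\\
0.30 & 45.8 & 27.1 & 23.3\\
1/3 & 32.3 & 25.3 & 21.0\\
0.40 & 24.5 & 23.4 & 16.8 to 17.5\\
0.44 & 23.7 & 23.4 & 15.1 to 16.0\\
\hline
\end{tabular}
\end{table}

The last row covers the two 22\% pools of \cite{bai}. No strategy makes both profitable within 15 days, and by sharing blocks they succeed within 16. Given the reported delay of 51 periods, Corollary~\ref{co:burst} shows that their original strategies succeed within 28 days when stopped early.

\begin{observation}
\textit{The earliest profits are small, because the best profit grows quadratically after $T^*$.}
\end{observation}

For $1/4<\alpha\le1/3$ we have $T^*+3\alpha/2\ge2$. Theorem~\ref{th:delay} therefore gives the best profit at every horizon up to four weeks. Scaled by $L=2016$, it is 42 coins at four weeks for $\alpha=1/3$, and less than one coin for $\alpha=0.26$. The finite-$L$ term of Theorem~\ref{th:delay}(a) is at most 9 coins on this range.

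\begin{observation}
\textit{The condition $\kappa<\alpha$ is also the exact condition for a relative revenue above $\alpha$, for all $\gamma'\le\gamma$.}
\end{observation}

If $\kappa\ge\alpha$, then $\E A(t)\le\alpha\E h(t)$ under every strategy. If $\kappa<\alpha$, the strategy of Lemma~\ref{le:attack} has relative revenue at least $\alpha+(\alpha-\kappa-\varepsilon)\omega$.

This allows a check against published computations. Giving up the catch-up game at deficit two yields
\[
r\ge\frac{\alpha\,(2(1-z)+zq-c)}{1-\alpha z},\qquad q=\frac{\alpha(1-z)}{1-\alpha z}.
\]
Use this value for $r$ in \eqref{eq:kappa} and set $\kappa=\alpha$. The solution is $\alpha\approx32.94\%$ for $\gamma=\gamma'=0$, and $\alpha\approx23.21\%$ for $\gamma=\gamma'=1/2$. These agree with the thresholds found numerically in \cite{lee} and \cite{ssz}, respectively.

\begin{observation}
\textit{Under steady growth of the global Hashrate, the attackers need not lose in their first period.}
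\end{observation}

For $\alpha=0.44$ we have $\kappa/\alpha\le3/22$. By Theorem~\ref{th:growth}, growth of 16\% per period is enough for cooperating pools. This does not contradict \cite{gp1}. The attack postpones a rise in difficulty that the honest network would already have undergone by the same date.

\section{Conclusion}

We determined the minimum profitable delay of selfish mining over all strategies, for fixed rewards and many blocks per period. It is governed by the least share $\kappa$ of orphans that the attackers must supply themselves. Under a constant Hashrate the delay is either below two periods or infinite. The very long delays reported near the threshold therefore come from attacking without interruption. For pools that cannot share hidden blocks, our lower bound and Corollary~\ref{co:burst} leave a gap, and the exact delay in that case remains open.

\begin{thebibliography}{99}
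\bibitem{nakamoto} S. Nakamoto. ``Bitcoin: A peer-to-peer electronic cash system''. 2008.
\bibitem{eyal} I. Eyal and E. G. Sirer. ``Majority is not enough: Bitcoin mining is vulnerable''. \emph{Financial Cryptography and Data Security}, 2014.
\bibitem{ssz} A. Sapirshtein, Y. Sompolinsky and A. Zohar. ``Optimal selfish mining strategies in Bitcoin''. \emph{Financial Cryptography and Data Security}, 2016.
\bibitem{lee} S. Lee. ``Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies''. arXiv:2612.24760, 2026.
\bibitem{kiayias} A. Kiayias, E. Koutsoupias, M. Kyropoulou and Y. Tselekounis. ``Blockchain mining games''. \emph{ACM Conference on Economics and Computation}, 2016.
\bibitem{sakurai} A. Sakurai, T. Nakai and K. Shudo. ``Near-tight theoretical bounds for incentive compatibility in Bitcoin mining''. arXiv:2607.24415, 2026.
\bibitem{gp1} C. Grunspan and R. P\'erez-Marco. ``On profitability of selfish mining''. arXiv:1805.08281, 2018.
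\bibitem{bai} Q. Bai, X. Zhou, X. Wang, Y. Xu, X. Wang and Q. Kong. ``A deep dive into blockchain selfish mining''. arXiv:1811.08263, 2018.
\bibitem{bai2} Q. Bai, Y. Xu, N. Liu and X. Wang. ``Blockchain mining with multiple selfish miners''. arXiv:2112.10454, 2021.
\bibitem{negy} K. A. Negy, P. R. Rizun and E. G. Sirer. ``Selfish mining re-examined''. \emph{Financial Cryptography and Data Security}, 2020.
\bibitem{gp2} C. Grunspan and R. P\'erez-Marco. ``Profit lag and alternate network mining''. arXiv:2010.02671, 2020.
\bibitem{sarenche} R. Sarenche, R. Zhang, S. Nikova and B. Preneel. ``Selfish mining time-averaged analysis in Bitcoin: Is orphan reporting an effective countermeasure?'' Cryptology ePrint Archive 2024/363.
\bibitem{doger} M. Doger and S. Ulukus. ``Incentive attacks in BTC: Short-term revenue changes and long-term efficiencies''. arXiv:2511.11538, 2025.
\bibitem{fsa} C. Finkbeiner, C. Shaw and G. Almashaqbeh. ``When does being selfish pay off? Temporal composability and profitability in selfish mining''. Cryptology ePrint Archive 2026/1629.
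\bibitem{volatile} R. Sarenche et al. ``Bitcoin under volatile block rewards: How mempool statistics can influence Bitcoin mining''. arXiv:2411.11702, 2024.
\bibitem{dembo} A. Dembo, S. Kannan, E. N. Tas, D. Tse, P. Viswanath, X. Wang and O. Zeitouni. ``Everything is a race and Nakamoto always wins''. \emph{ACM Conference on Computer and Communications Security}, 2020.
\bibitem{bw} M. Bahrani and S. M. Weinberg. ``Undetectable selfish mining''. arXiv:2309.06847, 2023.
\bibitem{nayak} K. Nayak, S. Kumar, A. Miller and E. Shi. ``Stubborn mining: Generalizing selfish mining and combining with an eclipse attack''. \emph{IEEE European Symposium on Security and Privacy}, 2016.
\end{thebibliography}

\end{document}
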